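# On a Short Proof of the Tracking Bound for Running Generalized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the tracking theorem of Simonetto and Leus for the running generalized alternating direction method of multipliers (ADMM). The cost is a smooth strongly convex function plus a closed convex function composed with a full row rank matrix. The primal and dual optimizers move by a bounded amount between samples. We prove the underlying contraction by expanding five squares and solving one linear equation. The original error floor follows as stated. The original finite-time bound is false as printed. We prove it at every step in a weighted norm, with one index corrected, and in its printed Euclidean form after a transient that cannot be removed.

## I. INTRODUCTION

When the data of a convex program change faster than the program can be solved, it is natural to perform one iteration per sample. Simonetto and Leus [1] analyze such running methods for

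$$
\min_{x\in\mathbb R^n} f(x;t),\qquad t\ge0, \tag{1}
$$

where $f$ is strongly convex but not differentiable. Their main result [1, Theorem 2] concerns $f(x;t)=\varphi(x;t)+\psi(Ax;t)$, with $\varphi$ smooth and strongly convex and $A$ of full row rank. It says that ADMM with proximal terms approaches the primal-dual trajectory linearly, up to an error proportional to the drift of that trajectory. The difficulty lies in showing that one iteration contracts, and [1] takes this fact from Deng and Yin [2].

The analysis in [2] bounds the error of the new iterate through auxiliary estimates and a case distinction on the proximal matrices. The later analyses [3], [4] use error bound conditions and a Lyapunov function involving two successive iterates. All three cover more general problems than ours. Without proximal terms, one can instead pass to the Fenchel dual and use the contractivity of Douglas–Rachford splitting [5], [6]; see [7] for running versions. That reduction does not directly cover the iteration of [1].

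In this paper, we estimate the *old* iterate. The optimality condition of the first subproblem can be solved for the old multiplier. The whole old iterate is then a fixed linear function of four vectors, each controlled by the energy lost in that subproblem. A fixed fraction of the energy is therefore lost at every step. The argument needs no conjugate functions, error bound theory, cocoercivity, Young inequalities, or case distinctions.

The weighted norm and the energy inequality that we derive are known. See [4, Proposition 2.1], the earlier forms in [8], [9], and the proof of [10, Theorem 15]. Letting the smooth term contract while the other term is merely nonexpansive follows [5], [6], and the passage from contraction to tracking is that of [1]. Our contribution is the closing argument just described, which we have not seen in earlier work, together with the corrections to the statement.

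**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_M^2=x^TMx$ for symmetric $M\succeq0$. CCP stands for convex, closed, and proper. A function $f$ is $m$-strongly convex, with $m>0$, if $f-\frac m2\|\cdot\|^2$ is convex. (The convention in [1] omits the factor $\frac12$ and so implies ours.) Adding two subgradient inequalities gives

$$
(h-h')^T(x-x')\ge m\|x-x'\|^2,\qquad h\in\partial f(x),\ h'\in\partial f(x'). \tag{2}
$$

For merely convex $f$, this holds with $m=0$.

## II. PROBLEM FORMULATION AND MAIN IDEAS

Problem (1) is sampled at times $t_0,t_1,\dots$, and $x^*(t)$ denotes its minimizer.

*Assumption 1:* For some constant $\sigma_x$ and all $k\ge0$, we have $\|x^*(t_{k+1})-x^*(t_k)\|\le\sigma_x$.

Each iteration shrinks the error, and each new sample adds a bounded amount to it. The two effects are combined by induction: for $0<\theta<1$,

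$$
a_{k+1}\le\theta a_k+b\ \ \text{for all }k\ge0
\quad\Longrightarrow\quad
a_k\le\theta^ka_0+b\,\frac{1-\theta^k}{1-\theta}. \tag{3}
$$

Section III covers the subgradient result [1, Theorem 1] for completeness. Section IV is independent of it and proves the main theorem.

## III. STRONG CONVEXITY AND BOUNDED SUBGRADIENTS

The running subgradient method is $x_{k+1}=x_k-\alpha h_k$, with $h_k\in\partial f(x_k;t_k)$.

*Assumption 2:* Each $f(\cdot;t)$ is finite and $m$-strongly convex, and $\|h_k\|\le C$ for all $k$.

In [1] the subgradients are assumed bounded on all of $\mathbb R^n$, which by (2) is incompatible with strong convexity. The bound along the iterates suffices.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold, that $\epsilon>0$, and that $\epsilon/(2m(1+\epsilon))<\alpha<1/(2m)$. Put

$$
\rho=(1-2m\alpha)(1+\epsilon)\in(0,1),\qquad b=(1+\epsilon)\alpha^2C^2+(1+1/\epsilon)\sigma_x^2 .
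$$

Then, for all $k\ge0$,

$$
\|x_k-x^*(t_k)\|^2\le\rho^k\|x_0-x^*(t_0)\|^2+b\,\frac{1-\rho^k}{1-\rho}.
$$

In particular, $\limsup_k\|x_k-x^*(t_k)\|\le\sqrt{b/(1-\rho)}$.

**Proof:** The argument is the standard one [1], [11]. Expanding the square and using (2) with $0\in\partial f(x^*(t_k);t_k)$ gives

$$
\|x_{k+1}-x^*(t_k)\|^2\le(1-2m\alpha)\|x_k-x^*(t_k)\|^2+\alpha^2C^2 .
$$

Now apply $\|v+v'\|^2\le(1+\epsilon)\|v\|^2+(1+1/\epsilon)\|v'\|^2$, Assumption 1, and (3). ∎

## IV. SUM OF TWO CONVEX FUNCTIONS

Let $f(x;t)=\varphi(x;t)+\psi(Ax;t)$, where $A\in\mathbb R^{l\times n}$ and each $\psi(\cdot;t)$ is CCP.

*Assumption 3:* Each $\varphi(\cdot;t)$ is differentiable and $m$-strongly convex, with $L$-Lipschitz gradient. The constants $m$ and $L$ do not depend on $t$.

Fix any $\beta>0$ and any symmetric matrices $Q\succ0$ and $P\succeq0$. (In [1], both are positive definite.) With

$$
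\mathcal L(x,y,\lambda;t)=\varphi(x;t)+\psi(y;t)+\lambda^T(y-Ax)+\tfrac\beta2\|y-Ax\|^2,
$$

define the map $T_t$ from $u=(x,y,\lambda)$ to $u_+=(x_+,y_+,\lambda_+)$ by

$$
\begin{aligned}
x_+&=\arg\min_\xi\ \mathcal L(\xi,y,\lambda;t)+\tfrac12\|\xi-x\|_Q^2,\\
y_+&=\arg\min_\eta\ \mathcal L(x_+,\eta,\lambda;t)+\tfrac12\|\eta-y\|_P^2,\\
\lambda_+&=\lambda+\beta(y_+-Ax_+).
\end{aligned}
$$

The running generalized ADMM of [1] is $u_{k+1}=T_{t_k}(u_k)$.

Both subproblems are CCP and strongly convex, so each has a unique minimizer. Introduce

$$
\begin{gathered}
d=x-x_+,\qquad r=y-Ax_+,\qquad w=\lambda-\beta Ax_+=\lambda_+-\beta y_+,\\
g=Qd+\beta A^Tr+A^T\lambda,\qquad h=P(y-y_+)-\lambda_+ .
\end{gathered} \tag{4}
$$

The two minimizers are characterized by

$$
g=\nabla\varphi(x_+;t),\qquad h\in\partial\psi(y_+;t). \tag{5}
$$

We measure distances with the matrix $G=\operatorname{diag}(Q,\ P+\beta I,\ \beta^{-1}I)\succ0$.

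**Lemma 1:** Suppose that Assumption 3 holds and that $A$ has full row rank. There is a $\theta\in(0,1)$, depending only on $m,L,A,\beta,P,Q$, such that

$$
\|T_t(u')-T_t(u'')\|_G\le\theta\,\|u'-u''\|_G\qquad\text{for all }t,\ u',\ u''.
$$

**Proof:** Apply $T_t$ to both points. In this proof, each of $u$, $u_+$, their components, and $d,r,w,g,h$ denotes the *difference* of its values in the two runs. The relations (4) are linear, so they still hold. By (2), (5), and Assumption 3,

$$
g^Tx_+\ge m\|x_+\|^2,\qquad \|g\|\le L\|x_+\|,\qquad h^Ty_+\ge0. \tag{6}
$$

*The energy lost.* Expand five squares using (4):

$$
\begin{aligned}
\|x\|_Q^2&=\|x_+\|_Q^2+\|d\|_Q^2+2x_+^TQd,\\
\beta\|y\|^2&=\beta\|r\|^2+\beta\|Ax_+\|^2+2\beta x_+^TA^Tr,\\
\beta^{-1}\|\lambda\|^2&=\beta^{-1}\|w\|^2-\beta\|Ax_+\|^2+2x_+^TA^T\lambda,\\
\beta^{-1}\|w\|^2&=\beta^{-1}\|\lambda_+\|^2+\beta\|y_+\|^2-2y_+^T\lambda_+,\\
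\|y\|_P^2&\ge\|y_+\|_P^2+2y_+^TP(y-y_+).
\end{aligned}
$$

Add these lines. The terms in $\|w\|^2$ and $\|Ax_+\|^2$ cancel. The cross terms of the first three lines sum to $2g^Tx_+$, and those of the last two sum to $2h^Ty_+$. By (6),

$$
\|u\|_G^2\ge\|u_+\|_G^2+D,\qquad D:=\|d\|_Q^2+\beta\|r\|^2+2m\|x_+\|^2. \tag{7}
$$

*The loss controls the old iterate.* Since $AA^T$ is invertible, (4) can be solved for $u$:

$$
x=x_++d,\qquad y=Ax_++r,\qquad \lambda=(AA^T)^{-1}A(g-Qd)-\beta r. \tag{8}
$$

Each of $d$, $r$, $x_+$ has norm at most a constant times $\sqrt D$, and by (6) so does $g$. Hence $\|u\|_G^2\le KD$ for some $K>1$ depending only on $m,L,A,\beta,P,Q$. Substituting in (7) proves the lemma with $\theta=\sqrt{1-1/K}$. ∎

By (4) and (5), the fixed points of $T_t$ are exactly the solutions of the optimality conditions

$$
y=Ax,\qquad \nabla\varphi(x;t)=A^T\lambda,\qquad -\lambda\in\partial\psi(y;t). \tag{9}
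$$

A contraction of a Euclidean space has exactly one fixed point. Thus (9) has a unique solution $u^*(t)=(x^*(t),Ax^*(t),\lambda^*(t))$. Its first component is the minimizer of (1), because (9) gives $0\in\partial f(x;t)$.

For the tracking bound, put $N=G/\|G\|$ and $c=\sqrt{\|G\|\,\|G^{-1}\|}\ge1$, so that

$$
\|u\|_N\le\|u\|\le c\,\|u\|_N . \tag{10}
$$

**Theorem 2:** Suppose that Assumptions 1 and 3 hold, and that

(i) $A$ has full row rank;

(ii) $\|\lambda^*(t_{k+1})-\lambda^*(t_k)\|\le\sigma_\lambda$ for all $k\ge0$.

Let $u_{k+1}=T_{t_k}(u_k)$, with any $u_0$ and any $\beta>0$, $Q\succ0$, $P\succeq0$. With $\theta$ from Lemma 1, put

$$
e_k=u_k-u^*(t_k),\qquad
\tilde\sigma=\sqrt{\sigma_x^2+\|A\|^2\sigma_x^2+\sigma_\lambda^2},\qquad
\rho=1-\frac{1-\theta}{2c}\in(\theta,1).
$$

Then, for all $k\ge0$,

$$
\|e_k\|_N\le\theta^k\|e_0\|_N+\tilde\sigma\,\frac{1-\theta^k}{1-\theta}. \tag{11}
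$$

Let $k_0$ be the least positive integer with $c\,\theta^{k_0}\le\rho^{k_0}\le\frac12$. In the Euclidean norm, for all $k\ge k_0$,

$$
\|e_{k+1}\|\le\rho^k\|e_0\|+\tilde\sigma\,\frac{1-\rho^k}{1-\rho}, \tag{12}
$$

and consequently

$$
\limsup_{k\to\infty}\|e_k\|\le\frac{\tilde\sigma}{1-\rho}. \tag{13}
$$

**Proof:** Since $y^*=Ax^*$, we have $\|u^*(t_{k+1})-u^*(t_k)\|\le\tilde\sigma$. Lemma 1, the triangle inequality, and (10) give

$$
\|e_{k+1}\|_N\le\theta\|e_k\|_N+\tilde\sigma .
$$

Thus (11) follows from (3). By (10) and (11),

$$
\|e_{k+1}\|\le c\,\theta^{k+1}\|e_0\|+\frac{c\,\tilde\sigma}{1-\theta}
= c\,\theta^{k+1}\|e_0\|+\frac{\tilde\sigma}{2(1-\rho)} .
$$

For $k\ge k_0$ we have $c\,\theta^{k+1}\le\rho^k$ and $\frac12\le1-\rho^k$. This gives (12), and letting $k\to\infty$ gives (13). ∎

Inequalities (12) and (13) are (18) and (19) of [1]. We write $\limsup$ because the limit need not exist. The constant $\sigma_y$ appearing in $\tilde\sigma$ in [1] is not defined there. We take $\sigma_y=\sigma_x$, and the proof works with any other bound $\tilde\sigma$ on the drift of $u^*$.

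Our statement differs from [1] in the restriction $k\ge k_0$, which Section VI shows cannot be dropped. If [1] is read as claiming its bound only for *some* choice of parameters, take

$$
0<\beta<1,\qquad Q=\beta^{-1}I,\qquad P=(\beta^{-1}-\beta)I .
$$

Then $N=I$, and (11) is a Euclidean bound valid at every step.

The constant in Lemma 1 can be made explicit. Let $p=\|P\|$ and $q=\|Q\|$, and let $s>0$ be the square root of the least eigenvalue of $AA^T$. We have $\|(AA^T)^{-1}A\|=1/s$ and $\|Qd\|\le\sqrt q\,\|d\|_Q$. The triangle inequality in (8) then shows that one may take

$$
K=\Big(1+\sqrt{\tfrac{q}{2m}}\Big)^2
+(p+\beta)\Big(\tfrac{\|A\|}{\sqrt{2m}}+\tfrac1{\sqrt\beta}\Big)^2
+\Big(1+\tfrac{L/\sqrt{2m}+\sqrt q}{s\sqrt\beta}\Big)^2 . \tag{14}
$$

We do not claim that the resulting rate is sharp.

## V. EXAMPLES

Both applications in [1] have $A=I$, $P=pI$, and $Q=qI$. Condition (i) then holds, and (14) applies with $s=\|A\|=1$. By (9), $\lambda^*(t)=\nabla\varphi(x^*(t);t)$. Under Assumptions 1 and 3, condition (ii) therefore holds with $\sigma_\lambda=L\sigma_x+\delta$ whenever

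$$
\|\nabla\varphi(x^*(t_k);t_{k+1})-\nabla\varphi(x^*(t_k);t_k)\|\le\delta\qquad\text{for all }k .
$$

Write $z_k=(\beta x_{k+1}+py_k-\lambda_k)/(\beta+p)$.

### A. Time-varying $\ell_1$ regularization

Let $\psi(y;t)=\mu(t)\|y\|_1$ with $\mu(t)>0$. By (5), $y_{k+1}$ is obtained by soft-thresholding $z_k$ at level $\mu(t_k)/(\beta+p)$. The rate given by (14) does not depend on $\mu(t)$.

### B. Time-varying constraints

Let $\psi(\cdot;t)$ be the indicator function of a nonempty closed convex set $\mathcal C(t)$. Then $y_{k+1}$ is the projection of $z_k$ onto $\mathcal C(t_k)$. The same rate applies, whatever the sets are.

## VI. NUMERICAL COUNTEREXAMPLES

We finally show that (12) cannot be asserted for all $k\ge0$, as it is in [1].

First, the indices in (12) are shifted by one. For any $\beta,P,Q$, start at $u_0=u^*(t_0)$, so that $u_1=u_0$. If $u^*(t_1)\ne u^*(t_0)$, then at $k=0$ the left side of (12) is positive and the right side is zero.

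Second, correcting the index is not enough, because $T_t$ need not contract the Euclidean norm. Take $n=l=1$, $A=\beta=P=1$, and $Q=q$. Let $\varphi(x)=x^2/2$ and let $\psi$ be the indicator function of $\{0\}$, both independent of time. Then $u^*=0$, and we may take $\tilde\sigma=0$. Starting from $u_0=(1,0,0)$, the iteration is

$$
x_{k+1}=\frac{qx_k+\lambda_k}{q+2},\qquad y_{k+1}=0,\qquad \lambda_{k+1}=\lambda_k-x_{k+1}.
$$

For $q=6$ we get $u_1=(\frac34,0,-\frac34)$, so $\|e_1\|^2=\frac98>\|e_0\|^2$. More generally, induction shows that $u_k\to(1,0,-k)$ as $q\to\infty$, for each fixed $k$. At any prescribed step $k\ge1$, the Euclidean error therefore exceeds its initial value once $q$ is large enough. Hence the weighted norm in (11) cannot in general be replaced by the Euclidean one, and $k_0$ in (12) must depend on the parameters.
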